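\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\oF}{\overline{F}}
\newcommand{\uF}{\underline{F}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}

\title{Replay $Q$-Value Iteration:\\ Returns and Decisions in Place of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many simulated transitions per state-action pair are needed to learn the optimal $Q$-value function of a finite Markov decision process (MDP), discounted or absorbing, with known nonnegative costs scaled so that $Q^*\le1$. For accuracy $\epsilon$, the worst-case answer is of order $H/\epsilon^2$, where $H$ is the effective horizon. We show that, up to logarithmic factors, $H$ can be replaced by a product $GK$. Here $G$ counts the visits that a reference rule pays to a single state, and $K$ counts the times an $\epsilon$-optimal policy can depart from that rule. The best rule has $GK\le H$, and $GK$ can stay bounded as $H$ grows. Our algorithm, \emph{replay $Q$-value iteration}, is not told the rule, $G$, $K$ or $\epsilon$, and it solves polynomially many linear programs. It finds the optimal policy under an action gap $\Delta$ from $\widetilde O(G/\Delta^2)$ samples per pair, and solves optimal stopping from $\widetilde O(G/\epsilon^2)$. A second, non-constructive argument gives a policy with expected loss $\epsilon$ from $\widetilde O(GK/\epsilon^2)$ samples per pair, when total costs are at most one and $G$ refers to an optimal policy. When all pairs are sampled equally, the rate $GK/\epsilon^2$ is optimal in the worst case for every $G$ and $K$.
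\end{abstract}

\section{Introduction}

The simplest way to solve an MDP with a simulator is to run $Q$-value iteration with sample averages in place of expectations. This is the phased $Q$-learning of Kearns and Singh \cite{KS} and the empirical $Q$-value iteration (EQVI) of Kalathil, Borkar and Jain \cite{KBJ}. The latter authors argued, through the backward coupling of Propp and Wilson \cite{PW96}, that any fixed number of samples per iteration gives almost sure convergence to $Q^*$. That statement fails in general (see Section \ref{sec:compare}, and \cite{APPB} for the limit in law). The question behind it remains: when can an MDP with a long horizon be solved from a small number of samples at each state?

In the worst case it cannot. With values scaled to $[0,1]$, about $H/\epsilon^2$ samples per pair are necessary and sufficient. This rate is attained by solving the empirical model \cite{AMK,LWCC,ZC}; see \cite{JKSW,MF} for model-free methods. The known refinements keep a time scale of the chain in the bound. They replace $H$ by a bound on the duration of good policies \cite{CTPL}, or by a span or mixing time \cite{WBG}. The instance-optimal bounds of \cite{KXWJ} need a sample size above a power of $H$, and the gap-dependent bounds of \cite{ZKB,AP} are polynomial in $H$. Horizon-free bounds such as \cite{LWY} count episodes, each containing $H$ transitions.

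We show that the passage of time need not cost samples. What has to be paid for is returning to the same state, and choosing between actions that are nearly equally good. The sample complexity is at most the product of these two counts divided by $\epsilon^2$, up to logarithms, and the product cannot be improved. The bound contains the classical rate for estimating $Q^*$. On problems such as optimal stopping of a random walk in two or more dimensions, it is polylogarithmic in $H$. Neither EQVI nor the empirical model attains it.

The method combines several existing ideas. We index samples by visits to a state, as in the stacks of the second Propp--Wilson algorithm \cite{PW98}. Replaying stored transitions without replacement has been used to evaluate a given policy or algorithm \cite{FMWE,MLBP}. To optimize, we use martingale duality \cite{Rog,BSS} in the pathwise linear programming form of \cite{DFM}. We count paths by their departures from a rule, as in limited discrepancy search \cite{HG}, and we use the second-best action as a threshold, as in recursive best-first search \cite{Korf}. The new ingredients are a concentration inequality that holds along all replayed paths at once, and an iteration that competes with every reference rule without knowing any. The result on policies uses an entropy argument in the spirit of \cite{RV,XR}.

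Section 2 gives the framework, the algorithm and the results. Section 3 proves the main theorem. Section 4 treats policy learning and the lower bound, and Section 5 lists what remains open.

\section{Preliminaries and Main Results}

\subsection{MDPs}

Let $\bS$ be a finite state space with finite action sets $\mathbb A(s)$. Let $\bK$ be the set of state-action pairs and $d=|\bK|$. There is an extra absorbing, cost-free state $\dagger$, which need not be reachable. Functions on $\bS$ are extended by $0$ at $\dagger$. Each pair $i\in\bK$ has an unknown transition law $p_i$ on $\bS\cup\{\dagger\}$. We write $p_iF$ and $v_i(F)$ for the mean and variance of a function $F$ under $p_i$. The cost $c:\bK\to\mathbb R_+$ and the discount factor $\gamma\in(0,1]$ are known. The data are $n$ independent samples from each $p_i$.

Let $I_t=(X_t,Z_t)$ be the state and action at time $t$. Sums over $t$ end when $\dagger$ is reached. Policies $\sigma$ may be randomized and history dependent. Put
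\[
Q^\sigma(i)=\E_i^\sigma\sum_{t\ge0}\gamma^tc(I_t),\qquad Q^*=\inf_\sigma Q^\sigma,\qquad H=\sup_{i,\sigma}\E_i^\sigma\sum_{t\ge0}\gamma^t,
\]
where the subscript means $I_0=i$. Define $V^\sigma$ and $V^*$ likewise for an initial state.

\begin{assumption}\label{ass}
(a) Either $\gamma<1$, or every policy reaches $\dagger$ almost surely. (b) $Q^*\le1$.
\end{assumption}

This assumption is in force throughout. Under (a), $H<\infty$. Moreover, for any real costs, the Bellman equation holds and there is a deterministic stationary optimal policy \cite[Chapter 2]{BT}. We denote such a policy for the cost $c$ by $\pi^*$. Part (b) takes a known bound on $Q^*$ as the unit. Discounted costs in $[0,1]$ should be multiplied by $1-\gamma$, which turns the familiar rate $(1-\gamma)^{-3}\epsilon^{-2}$ into $(1-\gamma)^{-1}\epsilon^{-2}$.

\subsection{Returns and Decisions}

A \emph{reference rule} is a map $b$ with $b(s)\in\mathbb A(s)\cup\{\bot\}$, where $\bot$ means that no action is recommended. A \emph{departure} from $b$ is a time $t\ge1$ at which $Z_t\ne b(X_t)$. Define the \emph{decision number}
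\[
K_b(\epsilon)=1+\sup\{D_b^\sigma(i):\ Q^\sigma(i)\le Q^*(i)+\epsilon\},\qquad
D_b^\sigma(i)=\E_i^\sigma\sum_{t\ge1}\gamma^t\,1\{Z_t\ne b(X_t)\},
\]
where the supremum is over both $i$ and $\sigma$. Define the \emph{return number}
\[
G_b=\max_i\ \E_i^b\sum_{t\ge0}\gamma^t\,1\{I_t=i\}.
\]
Here the chain follows $b$ from time $1$ on, and is killed on entering a state where $b=\bot$. Our measure of complexity is
\[
\Gamma(\epsilon)=\min_b\ G_b\,K_b(\epsilon).
\]
Four examples show its range.
\begin{enumerate}
\item The rule $b\equiv\bot$ has $G_b=1$ and $K_b\le H$. So $\Gamma(\epsilon)\le H$ for every MDP.
\item Suppose there is an \emph{action gap} $\Delta\in(0,1]$, that is, $Q^*(s,a)\ge V^*(s)+\Delta$ for all $a\ne\pi^*(s)$. Each departure from $\pi^*$ costs at least $\Delta$, so $\Gamma(\epsilon)\le G_{\pi^*}(1+\epsilon/\Delta)$.
\item In optimal stopping, let $b$ always continue. Then $\Gamma(\epsilon)\le2G_b$, however many ties there are. For simple random walk in a box of side $N$, absorbed at the boundary, $H$ is of order $N^2$. But $G_b=O(\log N)$ in two dimensions and $G_b=O(1)$ in three or more.
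\item If the controller can override a default policy $b$ at most $k$ times, then $\Gamma(\epsilon)\le(k+1)G_b$.
\end{enumerate}
A policy with return number $G$ has discounted lifetime at most $dG$, so the gain over $H$ is mainly a feature of large state spaces.

If $\sigma$ has loss $r=Q^\sigma(i)-Q^*(i)>\epsilon$, then using $\sigma$ with probability $\epsilon/r$ and $\pi^*$ otherwise has loss $\epsilon$. Hence, for all $\sigma$ and $i$,
\begin{equation}\label{eq:mix}
D_b^\sigma(i)\le K_b(\epsilon)\max\Big\{1,\ \frac{Q^\sigma(i)-Q^*(i)}{\epsilon}\Big\}.
\end{equation}

\begin{rem}\label{rem:kill}
Replace each sample by $\dagger$ independently with probability $1-\gamma$. This gives samples from an undiscounted MDP with the same $Q^\sigma$, $D_b^\sigma$ and $G_b$. We therefore take $\gamma=1$ in the algorithm and its analysis.
\end{rem}

\subsection{Replay $Q$-Value Iteration for MDPs}

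Call the $n$ samples of pair $i$ its \emph{deck}, and each sample a \emph{card}. A \emph{shuffle} puts every deck in an independent, uniformly random order. Given a shuffle, we can \emph{replay} the MDP: at time $t$, remove the top card of deck $I_t$ and take it as $X_{t+1}$. Every replay starts with full decks.

Fix an integer $m\le n/2$. A replayed path $(I_0,X_1,I_1,\dots,I_{T-1},X_T)$ with $T\ge1$ is \emph{legal} if it draws at most $m$ cards from each deck. Thus $T\le md$. A replay \emph{overflows} when it selects a pair for the $(m+1)$st time.

Let $\widehat p_t$ be the empirical law of the cards that remain in deck $I_t$ just before the draw at time $t$. For a function $\phi$ on $\bS$, define the penalized cost
\begin{equation}\label{eq:L}
L_T^\phi=\sum_{t<T}c(I_t)-M_T^\phi,\qquad M_T^\phi=\sum_{t<T}\big(\phi(X_{t+1})-\widehat p_t\phi\big).
\end{equation}

Given a table $Q\in\mathbb R^d$, let $\pi_Q(s)$ minimize $Q(s,\cdot)$, with ties broken in a fixed order. The \emph{greedy path} from $i$ is the longest legal path with $I_0=i$ and $Z_t=\pi_Q(X_t)$ for $t\ge1$. Let $\bar T$ be its length. The charge for leaving it at time $T$ is
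\[
z_T=\min_{a\ne\pi_Q(X_T)}Q(X_T,a)\quad(T<\bar T),\qquad z_{\bar T}=\min_aQ(X_{\bar T},a),
\]
with $z_{\bar T}=0$ if $X_{\bar T}=\dagger$, and $z_T=\infty$ if $T<\bar T$ and $X_T$ has only one action. Let $\Av$ denote the average over $J$ independent shuffles. For $\theta>0$, the \emph{replay operator} is
\begin{equation}\label{eq:R}
\widehat R(Q)(i)=\max_{\phi\in[-1,1]^{\bS}}\ \Av\Big[\min_{1\le T\le\bar T}\big(L_T^\phi+z_T\big)\Big]-2\theta,
\end{equation}
computed along the greedy paths from $i$. This is a linear program with at most $d+J$ variables and $O(Jnd)$ constraints. For $\delta\in(0,1]$, put
\[
\ell=\lceil\log(3nd/\delta)\rceil\ge2,\qquad C=10^6 .
\]
We have not tried to optimize constants.

\begin{algorithm}[ht]
\caption{: Replay $Q$-Value Iteration (RQVI)}\label{alg}
Input: $n$ samples for each pair, and $\delta$.
\begin{enumerate}
\item Draw $J=144\,n^3d^2\ell$ shuffles and keep them throughout.
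\item For each integer $m\ge1$ and each $\eta\in\{2^{-3},2^{-4},\dots\}$ such that $\theta:=100\,m\ell/(\eta n)\le1/8$, set $Q_0=0$ and compute
\[
Q_{r+1}=\widehat R(Q_r),\qquad r=0,\dots,n-1.
\]
\item Output $\widehat Q$, the coordinatewise maximum of $0$ and all the tables $Q_n-\eta$.
\end{enumerate}
\end{algorithm}

The condition in Step 2 forces $m\le n/2$ and $\eta\ge1/n$, and always $\theta\ge1/n$. So there are at most $n^2$ choices of $(m,\eta)$, and at most $n^3d$ linear programs, whatever the horizon. Our main result is the following.

\begin{thm}\label{thm:main}
For every MDP satisfying Assumption \ref{ass} and every $n$, we have $\widehat Q\le Q^*$ with probability at least $1-\delta$. If $\epsilon\in(0,1]$ and
\[
n\ \ge\ C\,\frac{\Gamma(\epsilon)\,\ell^2}{\epsilon^2},
\]
then $Q^*-\epsilon\le\widehat Q\le Q^*$ with probability at least $1-\delta$.
\end{thm}

Here is the idea. In the backward representation of \cite{KBJ}, an EQVI iterate is the cost of a controller who knows the future empirical kernels. The controller in \eqref{eq:R} also sees the future. But a suitable penalty $\phi$ limits its gain to $\theta$ per departure from $b$, and it gains almost nothing while following $b$. Of the two best actions at a state, at least one is a departure from $b$. So each iteration accounts for at least one departure, whatever $b$ is.

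\begin{corollary}\label{cor}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If there is an action gap $\Delta$ and $n\ge6C\,G_{\pi^*}\ell^2/\Delta^2$, then $\pi_{\widehat Q}=\pi^*$.
\item[(b)] Suppose $K$ and $\epsilon\in(0,1]$ are given, $K_b(\epsilon)\le K$ for some $b$, and $n\ge25C\,G_bK^3\ell^2/\epsilon^2$. Then $\widehat Q$ yields an explicit stationary randomized policy $\sigma$ with $V^\sigma\le V^*+\epsilon$. For optimal stopping one can take $K=2$.
\end{enumerate}
\end{corollary}

If computation is unrestricted, policies can be learned with linear dependence on $K$.

\begin{thm}\label{thm:policy}
Let $\gamma=1$, $\epsilon\in(0,1]$ and $G,K\ge1$. Let $\mathcal M$ be the set of kernels that satisfy Assumption \ref{ass} and the following conditions: the total cost is at most $1$ almost surely under every policy, $G_{\pi^*}\le G$ for some optimal $\pi^*$, and $K_b(\epsilon)\le K$ for some $b$. Suppose $n\ge CGK\ell^2/\epsilon^2$. Then there is a learner, depending on $\mathcal M$, whose history-dependent output policy $\widehat\sigma$ satisfies
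\[
\E\,V^{\widehat\sigma}(s)\le V^*(s)+\epsilon\qquad\text{for all }s\in\bS\text{ and all }p\in\mathcal M .
\]
\end{thm}

This covers discounted MDPs with $c\le1-\gamma$. Instead of charging $c(i)$, move with probability $c(i)$ to a new state that charges $1$ and ends the run, and with probability $1-\gamma-c(i)$ to $\dagger$.

Finally, both factors are needed, and they multiply.

\begin{thm}\label{thm:lower}
Let $G,K\ge1$ be integers, $\epsilon\le1/30$ and $\gamma^{2GK}\ge1/2$. There is a family of MDPs, with at most $8K$ actions per state and total cost at most $1$, in which every deterministic stationary policy $b$ has $G_b\le G$ and $K_b(\epsilon)\le K$, and for which the following holds when $n\le GK/(900\epsilon^2)$.
\begin{enumerate}
\item[(a)] No estimator is within $\epsilon$ of $Q^*$ in the maximum norm with probability $2/3$ on every member.
\item[(b)] No learner has $\E V^{\widehat\sigma}\le V^*+\epsilon$ on every member.
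\item[(c)] If $K=1$, no learner finds $\pi^*$ with probability $2/3$ on every member with action gap at least $7\epsilon$.
\end{enumerate}
\end{thm}

\subsection{Comparison with EQVI and the Empirical Model}\label{sec:compare}

EQVI with a fixed sample size need not converge. Take two states, one action, two different costs and uniform transitions. Infinitely often all the samples drawn at a state in one iteration equal the first state, and infinitely often they all equal the second. Since $Q^*$ differs at the two states, the iterates cannot converge to $Q^*$.

The empirical model has a bias of order $1/n$, as observed in \cite{MSST}. The next example shows that this prevents it from satisfying Theorem \ref{thm:main}.

Let $\gamma=1$, let $N$ be a multiple of $3$, and allow one action. The chain plays $N$ rounds, and its state records the round and the number of wins so far. A round starts in a state that wins with probability $1/2$ and otherwise moves to a second state. The second state loses with probability $1/2$ and otherwise moves back. So a round is won with probability $2/3$. After the last round, a cost $1$ is charged if there were at least $2N/3$ wins. The initial value is at least $1/2$, and $\Gamma\le4/3$. RQVI therefore reaches any fixed accuracy with $n=O(\log^2N)$. EQVI started from zero still returns $0$ at the initial state after $N$ iterations.

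Let $x,y$ be the empirical exit frequencies at the two states of a round. The empirical chain wins that round with probability $x/(x+y-xy)$, where $0/0=0$. By symmetry, concavity in $y$, and the bound $(x/(1+x))''\le-1/4$, its mean is at most
\[
\frac12+\frac12\,\E\frac{xy}{x+y-xy}\ \le\ \frac12+\frac12\,\E\frac{x}{1+x}\ \le\ \frac23-\frac1{64n}.
\]
Different rounds use independent samples. By Hoeffding's inequality, the initial value in the empirical model has mean at most $e^{-2}$ for all $n\le\sqrt N/64$.

\section{Proof of Theorem \ref{thm:main}}

We first state the concentration inequality for replayed paths (Proposition \ref{prop:path}) and construct two comparison functions (Lemma \ref{lem:barrier}). We then show that the iterates stay below the upper one (Proposition \ref{prop:upper}) and rise to the lower one (Proposition \ref{prop:lower}). By Remark \ref{rem:kill}, $\gamma=1$. The departures of a path of length $T$ are those at times $1,\dots,T-1$.

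\begin{prop}\label{prop:path}
Let each deck $i$ be an ordered sequence of $n'\le n$ independent samples from $p_i$. Let $m\le n'/2$, $\eta\in(0,1]$ and $\theta\ge100\,m\ell/(\eta n')$. Fix a rule $b$ and a function $F$ with $\max F-\min F\le2$. With probability at least $1-2nd^2e^{-8\ell}$, every legal path satisfies
\[
\sum_{t<T}\Big[(\widehat p_t-p_{I_t})F-\frac\eta3\,v_{I_t}(F)\Big]\le\theta(1+k),
\]
where $k$ is its number of departures from $b$.
\end{prop}

The proof is in the Appendix. The proposition applies to each shuffle, since a shuffled deck is again an i.i.d.\ sequence. The next lemma absorbs the variance term.

\begin{lem}\label{lem:barrier}
(a) Let $\eta\le1/8$. There are $\oF:\bS\to[0,9/8]$ and $\oQ$ with $Q^*\le\oQ\le Q^*+\eta$ such that
\[
\oQ(s,\pi^*(s))=\oF(s),\qquad c(i)+p_i\oF+\tfrac\eta3v_i(\oF)\le\oQ(i).
\]
(b) Let $\epsilon\le1$, $\eta\le\epsilon/8$ and $\theta\le\epsilon/(20K_b(\epsilon))$. There are $\uF:\bS\to[-1,1]$ and $\uQ$ with $Q^*-5\epsilon/8\le\uQ\le1$ such that
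\[
\uQ(s,a)\ge\uF(s)+5\theta\,1\{a\ne b(s)\},\qquad c(i)+p_i\uF-\tfrac\eta3v_i(\uF)\ge\uQ(i).
\]
\end{lem}

\begin{proof}
Let $u(x)=2x-x^2$ and $f_\pm(x)=x\pm\eta u(x)$. On $[-1,1]$, $u$ is increasing and at most $1$, the slope of $f_+$ lies in $[1,3/2]$, and the slope of $f_-$ lies in $[1/2,1]$. Also $f_\pm(0)=0$.

Let $W:\bS\to[-1,1]$, and suppose $q(i):=c(i)+p_iW\le1$. Since $c\ge0$,
\[
p_iu(W)=u(p_iW)-v_i(W)\le u(q(i))-v_i(W).
\]
The slope bounds give $v_i(f_\pm(W))\le3v_i(W)$. Hence
\begin{align}
c(i)+p_if_+(W)+\tfrac\eta3v_i(f_+(W))&\le f_+(q(i)),\label{eq:plus}\\
c(i)+p_if_-(W)-\tfrac\eta3v_i(f_-(W))&\ge f_-(q(i)).\label{eq:minus}
\end{align}

For (a), take $\oF=f_+(V^*)$ and $\oQ=f_+(Q^*)$, and use \eqref{eq:plus}.

For (b), let $W$ be the optimal value function for the cost $c(s,a)-10\theta\,1\{a\ne b(s)\}$. Then
\[
q(i)=\inf_\sigma\big[Q^\sigma(i)-10\theta D_b^\sigma(i)\big],\qquad
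W(s)=\min_a\big[q(s,a)-10\theta\,1\{a\ne b(s)\}\big].
\]
By \eqref{eq:mix}, a policy with loss $r$ has $10\theta D_b^\sigma(i)\le\frac12\max\{\epsilon,r\}$. So $Q^*-\epsilon/2\le q\le Q^*$. As $10\theta\le1/2$, this also gives $W\in[-1,1]$. Take $\uF=f_-(W)$ and $\uQ=f_-(q)$. The claims follow from \eqref{eq:minus}, the slope bounds for $f_-$, and $f_-(x)\ge x-\eta$.
\end{proof}

Rearranging \eqref{eq:L} gives, for any $F$,
\[
L_T^F+F(X_T)=\sum_{t=0}^{T-1}\big[c(I_t)+\widehat p_tF\big]-\sum_{t=1}^{T-1}F(X_t).
\]
We insert the inequalities of Lemma \ref{lem:barrier} here. On the event of Proposition \ref{prop:path} for the rule $\pi^*$ and the function $\oF$, every legal path with no departure from $\pi^*$ satisfies
\begin{equation}\label{eq:pathup}
L_T^{\oF}+\oF(X_T)\le\oQ(I_0)+\theta .
\end{equation}
On the event for the rule $b$ and the function $-\uF$, every legal path with $k$ departures from $b$ satisfies
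\begin{equation}\label{eq:pathlow}
L_T^{\uF}+\uF(X_T)\ \ge\ \uQ(I_0)+5\theta k-\theta(1+k)\ =\ \uQ(I_0)-\theta+4\theta k .
\end{equation}
For union bounds we use
\begin{equation}\label{eq:union}
n^2J\cdot2nd^2e^{-8\ell}\le288\,n^6d^4e^{-7\ell}\le\delta/4 .
\end{equation}

\begin{prop}\label{prop:upper}
With probability at least $1-\delta/2$, we have $Q_r\le Q^*+\eta$ for all $r$ and all $(m,\eta)$ used in Algorithm \ref{alg}.
\end{prop}

\begin{proof}
By \eqref{eq:union}, with probability at least $1-\delta/4$, inequality \eqref{eq:pathup} holds in all shuffles and for all $(m,\eta)$.

Next fix $m$, a pair $i$, a set $U\subseteq\bS$ and $\psi\in\{-3,3\}^{\bS}$. Replay $\pi^*$ from $i$. Let $T_U$ be the first time $t\ge1$ at which the replay is in $U\cup\{\dagger\}$ or overflows. Given the data, each card drawn is uniform among those remaining in its deck. So the sum of $M^\psi_{T_U}$ over the $J$ shuffles is a sum of at most $Jnd$ martingale differences, each bounded by $6$. Azuma's inequality gives
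\[
\Pr\big(\Av M_{T_U}^\psi>1/n\big)\le\exp\big(-J/(72n^3d)\big)=e^{-2d\ell}.
\]
There are at most $nd\,4^d$ choices of $(m,i,U,\psi)$, and $nd\,4^de^{-2d\ell}\le\delta/4$. Since $M^\psi$ is linear in $\psi$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:mart}
\Av M_{T_U}^\psi\le1/n\le\theta\qquad\text{for all }m,\ i,\ U\text{ and all }\psi\in[-3,3]^{\bS}.
\end{equation}

On these two events we show that $Q\le\oQ$ implies $\widehat R(Q)\le\oQ$. This suffices, because $Q_0=0\le\oQ\le Q^*+\eta$.

Let $U=\{s:\pi_Q(s)\ne\pi^*(s)\}$ and $T=T_U$. The greedy path agrees with the replay of $\pi^*$ up to $X_T$, and $T\le\bar T$. If $T<\bar T$, then $X_T\in U$. So whenever $X_T\ne\dagger$, the minimum defining $z_T$ includes the action $\pi^*(X_T)$, and
\[
z_T\le Q(X_T,\pi^*(X_T))\le\oF(X_T).
\]
If $X_T=\dagger$, then $z_T=\oF(X_T)=0$. For every $\phi\in[-1,1]^{\bS}$, inequality \eqref{eq:pathup} now gives
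\[
L_T^\phi+z_T\ \le\ L_T^{\oF}+\oF(X_T)+M_T^{\oF-\phi}\ \le\ \oQ(i)+\theta+M_T^{\oF-\phi}.
\]
Average over the shuffles and apply \eqref{eq:mart}. This gives $\widehat R(Q)(i)\le\oQ(i)$.
\end{proof}

The return number enters only through the following lemma.

\begin{lem}\label{lem:overflow}
Let $m\ge8G_b\ell$. From a given pair, replay $b$ on i.i.d.\ decks until it reaches $\dagger$ or a state with $b=\bot$. It overflows with probability at most $de^{-8\ell}$.
\end{lem}

\begin{proof}
Until overflow, the replay has the law of the true chain. From any pair, that chain returns to the same pair with probability at most $1-1/G_b$. So it selects a given pair $m+1$ times with probability at most $e^{-m/G_b}$. Sum over the $d$ pairs.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\epsilon\le1$. Suppose $(m,\eta)$ is used in Algorithm \ref{alg} and satisfies $m\ge8G_b\ell$, $\eta\le\epsilon/8$ and $\theta\le\epsilon/(20K_b(\epsilon))$. Then $Q_n\ge\uQ-4\theta$ with probability at least $1-\delta/2$.
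\end{prop}

\begin{proof}
By \eqref{eq:union} and Lemma \ref{lem:overflow}, with probability at least $1-\delta/2$ the following is true in every shuffle: \eqref{eq:pathlow} holds, and no replay of $b$ overflows. We work on this event.

Suppose $Q\ge\uQ-e$ with $e\ge0$. By Lemma \ref{lem:barrier}(b),
\begin{equation}\label{eq:table}
Q(s,a)\ge\uF(s)+5\theta\,1\{a\ne b(s)\}-e .
\end{equation}
Take a greedy path from $i$ and a time $1\le T\le\bar T$ with $z_T<\infty$. Let $k$ be the number of departures from $b$ before time $T$. We claim that
\begin{equation}\label{eq:claim}
4\theta k+z_T-\uF(X_T)\ge\min\{0,\ 4\theta-e\}.
\end{equation}
There are three cases.
\begin{enumerate}
\item If $X_T=\dagger$, the left side is $4\theta k\ge0$.
\item If $T<\bar T$, then $z_T$ is the second smallest entry of $Q(X_T,\cdot)$. One of the two best actions differs from $b(X_T)$. So \eqref{eq:table} gives $z_T\ge\uF(X_T)+5\theta-e$.
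\item If $T=\bar T$ and $X_T\ne\dagger$, the greedy replay overflows at time $T$. No replay of $b$ overflows, so either $k\ge1$ or $\pi_Q(X_T)\ne b(X_T)$. In both situations, \eqref{eq:table} shows that the left side is at least $4\theta-e$.
\end{enumerate}

Choose $\phi=\uF$ in \eqref{eq:R}. By \eqref{eq:pathlow} and \eqref{eq:claim},
\[
\widehat R(Q)(i)\ge\uQ(i)-3\theta+\min\{0,4\theta-e\}=\uQ(i)-\max\{3\theta,\ e-\theta\}.
\]
For $Q_0=0$ we can take $e=1$. Since $n\theta\ge1$, the result follows after $n$ iterations.
\end{proof}

We can now prove Theorem \ref{thm:main}.

\begin{proof}
The inequality $\widehat Q\le Q^*$ follows from Proposition \ref{prop:upper}.

For the other direction, let $b$ attain $\Gamma(\epsilon)$. Let $m=\lceil8G_b\ell\rceil\le9G_b\ell$, and let $\eta$ be the power of two in $(\epsilon/16,\epsilon/8]$. Then
\[
\theta=\frac{100\,m\ell}{\eta n}\le\frac{14400\,G_b\ell^2}{\epsilon n}\le\frac{\epsilon}{20K_b(\epsilon)}.
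\]
So the algorithm uses this $(m,\eta)$, and Proposition \ref{prop:lower} applies. With probability at least $1-\delta$, the conclusions of both propositions hold, and
\[
\widehat Q\ \ge\ Q_n-\eta\ \ge\ Q^*-\frac{5\epsilon}8-\frac\epsilon5-\frac\epsilon8\ \ge\ Q^*-\epsilon.\qedhere
\]
\end{proof}

Next we prove Corollary \ref{cor}.

\begin{proof}
For (a), apply the theorem with $\epsilon=\Delta/2$, for which $K_{\pi^*}(\epsilon)\le3/2$.

For (b), apply it with $\epsilon'=\epsilon/(5K)$, noting that $K_b(\epsilon')\le K$. If the smallest entry of $\widehat Q(s,\cdot)$ is more than $\epsilon'$ below all the others, let $\sigma$ play that action, which is then optimal. Otherwise let $\sigma$ toss a fair coin between the two best actions. Each of these satisfies $Q^*(s,a)\le V^*(s)+2\epsilon'$, and at least one differs from $b(s)$.

So the expected discounted number of tosses at times $t\ge1$ is at most $2D_b^\sigma(i)$. The loss $r=Q^\sigma(i)-Q^*(i)$ is therefore at most $4\epsilon'D_b^\sigma(i)$. By \eqref{eq:mix}, $r\le\frac45\max\{\epsilon,r\}$, so $r\le\epsilon$. Hence $D_b^\sigma(i)\le K-1$. Adding the loss from the first action gives
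\[
V^\sigma-V^*\le2\epsilon'+4\epsilon'(K-1)\le\epsilon.\qedhere
\]
\end{proof}

\section{Learning a Policy and the Lower Bound}

\subsection{Learning a Policy}

We prove Theorem \ref{thm:policy}. The learner predicts the actions of the optimal policy. Seeing the future transitions would improve these predictions by no more than $m$ extra samples per pair would. We show that there is little entropy left for such samples to remove.

\begin{proof}
Fix the initial state $s$; a history-dependent policy can treat each $s$ separately. Put $m=\lceil8G\ell\rceil$. For each $p\in\mathcal M$, fix $\pi_p^*$ and $b_p$ as in the statement.

\emph{Step 1: reduction to a prior.} Generate the actual run of the policy from fresh decks, and let $\mathcal B$ consist of the top $m$ cards of each. Cut the run when it reaches $\dagger$ or overflows. Let $Y$ be its total cost in the first case, and $Y=1$ in the second. Then $Y\in[0,1]$ is a function of $\mathcal B$ and of the action string $(Z_0,\dots,Z_{md})$, padded with blanks. It is at least the cost of the uncut run.

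It suffices to find a learner with $\E_pY\le V_p^*(s)+\epsilon$ for all $p\in\mathcal M$. Up to the cut, there are only finitely many deterministic learners. By the minimax theorem and compactness, it is enough to achieve this bound on average over an arbitrary finitely supported prior on $\mathcal M$.

Let $p$ be drawn from such a prior. Let $\mathcal D_j$ denote $j$ training samples per pair, independent of $\mathcal B$ given $p$. Let $\mathbf Z=(Z_t)$ be the action string of $\pi_p^*$ on $\mathcal B$, and $\mathcal H_t=(X_0,Z_0,\dots,X_t)$ its history. Writing $\Ent$ for Shannon entropy, define
\[
A_j=\sum_t\Ent(Z_t\mid\mathcal H_t,\mathcal D_j),\qquad B_j=\Ent(\mathbf Z\mid\mathcal B,\mathcal D_j).
\]

\emph{Step 2: the learner.} For $j\le n$, consider the learner that draws its action at time $t$ from $\Pr(Z_t=\cdot\mid\mathcal H_t,\mathcal D_j)$, evaluated at its own history. It acts arbitrarily if the conditioning event has probability zero.

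The relative entropy of the law of $(\mathcal B,\mathcal D_j,\mathbf Z)$, with respect to the corresponding law for this learner's actions, is exactly $A_j-B_j$. By Lemma \ref{lem:overflow}, the optimal policy has $\E Y\le\E V_p^*(s)+de^{-8\ell}$. By Pinsker's inequality, the learner has
\begin{equation}\label{eq:pinsker}
\E Y\le\E V_p^*(s)+de^{-8\ell}+\sqrt{(A_j-B_j)/2}.
\end{equation}

\emph{Step 3: $A_{j+m}\le B_j$.} By the chain rule, $B_j=\sum_t\Ent(Z_t\mid\mathcal H_t,\mathcal B,\mathcal D_j)$. Given $p$ and $\mathcal H_t$, the action $Z_t$ is determined. Under the same conditioning, the cards of $\mathcal B$ not yet drawn are independent samples, at most $m$ per pair. So they may be replaced by part of $\mathcal D_{j+m}\setminus\mathcal D_j$ without changing the conditional entropy. Conditioning on all of $\mathcal D_{j+m}$ can only lower it.

\emph{Step 4: $B_{n'-m}\le26K\ell$ for $n'=\lfloor n/2\rfloor$.} Put $\mathcal B$ on top of $\mathcal D_{n'-m}$ to form decks of $n'$ cards. Draw $p'$ from the posterior given these decks, conditionally independently of $p$. Then $(p',\text{decks})$ has the same law as $(p,\text{decks})$.

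Take $\eta=\epsilon/8$ and $\theta=\epsilon/(20K)$. The hypothesis on $n$ gives $m\le n'/2$ and $\theta\ge100\,m\ell/(\eta n')$. Let $F$ be the function $\uF$ of Lemma \ref{lem:barrier}(b) for the kernel $p'$ and the rule $b_{p'}$. Outside an event of probability $2nd^2e^{-8\ell}$, inequality \eqref{eq:pathlow} for $p'$ holds on all legal paths. In particular it holds on the cut run of $\pi_p^*$. If this run has length $T$ and makes $k$ departures from $b_{p'}$, we get
\begin{equation}\label{eq:cross}
\sum_{t<T}c(I_t)-M_T^F+F(X_T)\ \ge\ V_{p'}^*(s)-\epsilon+4\theta k .
\end{equation}
On the exceptional event, \eqref{eq:cross} fails by at most $5md$.

We take expectations. The posterior depends only on the unordered decks. So, given $p$, $p'$ and the unordered decks, the order of the cards is uniform, and $\E M_T^F=0$. The expected cost is at most $\E V_p^*(s)=\E V_{p'}^*(s)$. Also $F(X_T)=0$ unless the run overflows. Therefore
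\[
4\theta\,\E k\le\epsilon+(d+10n^2d^3)e^{-8\ell}\le\epsilon+1/n\le2\epsilon,
\]
which gives $\E k\le10K$.

Given the decks and $p'$, the string $\mathbf Z$ is determined by a list of at most $k+2$ entries of the form (time, pair). The list records the first action, the departures, and the action that overflows, if any. Each entry takes at most $2md^2$ values. Give a list of length $l$ the weight $2^{-l-1}(2md^2)^{-l}$; these weights sum to at most one. Since $\mathbf Z$ and $p'$ are independent given the decks,
\[
B_{n'-m}=\Ent(\mathbf Z\mid\text{decks},p')\le(\E k+3)\log(4md^2)\le26K\ell .
\]

\emph{Step 5: choice of $j$.} By Step 3, $A_j-B_j\le A_j-A_{j+m}$. Sum this over those $j=n',n'+m,\dots$ that do not exceed $n$. There are at least $n/(2m)$ terms, and the sum is at most $A_{n'}\le B_{n'-m}\le26K\ell$. So some $j\le n$ has
\[
A_j-B_j\le52K\ell m/n\le\epsilon^2/2 .
\]
For this $j$, \eqref{eq:pinsker} gives $\E Y\le\E V_p^*(s)+\epsilon$.
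\end{proof}

\subsection{The Lower Bound}

We now prove Theorem \ref{thm:lower}.

\begin{proof}
Put $q=1/(2K)$, $\alpha=30\epsilon\le1$ and $A=8K$. For $k\le K$, the state $s_k$ has $A$ actions, and action $a$ leads to a state $w_{k,a}$ with a single action. From $w_{k,a}$ the chain stays put with probability $1-1/G$, moves to $\dagger$ with probability $q_{k,a}/G$, and otherwise moves to $s_{k+1}$. The state $s_{K+1}$ charges $1$ and leads to $\dagger$. All other costs are zero. The bounds on $G_b$ and $K_b$ are immediate.

In the null model, every $q_{k,a}$ equals $q$. In an alternative, each stage $k$ has one special action, with $q_{k,a}=q(1+\alpha)$. Choose the special actions independently and uniformly.

The duration $\tau$ of a stage has mean $G+1$ and is independent of its outcome. Let $\beta=\E\gamma^\tau$. Jensen's inequality gives $\beta^K\ge\gamma^{2GK}\ge1/2$. Define
\[
g(x)=\beta^K(1-q-q\alpha x)^K,\qquad 0\le x\le1.
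\]
Then $V^*(s_1)$ equals $g(0)$ in the null model and $g(1)$ in every alternative. Moreover,
\[
-g'(x)\ge\tfrac12Kq\alpha\,(1-1/K)^{K-1}\ge\alpha/11 .
\]

One sample at a special action's state $w_{k,a}$ has $\chi^2$-divergence $q\alpha^2/(G(1-q))\le\alpha^2/(GK)$ from the null. Let $\Lambda_{k,a}$ be the likelihood ratio of the $n$ samples at $w_{k,a}$. Under the null, these ratios are independent with mean one. Since $n\le GK/\alpha^2$, they satisfy $\E_0\Lambda_{k,a}^2\le e$.

(a) The mixture of the alternatives has likelihood ratio $\prod_k(A^{-1}\sum_a\Lambda_{k,a})$. Its second moment is at most $(1+(e-1)/A)^K<5/4$. So the total variation distance from the null is less than $1/4$. But $g(0)-g(1)>2\epsilon$, so an estimator as in (a) would force this distance to be at least $1/3$.

(b) Let $P_k$ be the largest posterior probability that a given action is special at stage $k$. The $P_k$ are independent, and
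\[
\E P_k=A^{-1}\,\E_0\max_a\Lambda_{k,a}\le\sqrt{e/A}<0.6 .
\]
A policy chooses its action at $s_k$ before it sees any new transition of stage $k$. So, given the data, its expected cost from $s_1$ is at least $\beta^K\prod_k(1-q-q\alpha P_k)$. Its average loss is then at least $g(0.6)-g(1)\ge0.4\alpha/11>\epsilon$.

(c) If $K=1$, every alternative has action gap $\beta q\alpha\ge\alpha/4>7\epsilon$. The special action is found with average probability at most $\E P_1<2/3$.
\end{proof}

\section{Conclusions}

We have shown that $Q^*$ can be learned from $\widetilde O(\Gamma(\epsilon)/\epsilon^2)$ samples per pair, where $\Gamma$ is a number of returns times a number of decisions and never exceeds the horizon. The algorithm has no step sizes and adapts to the best reference rule. On every MDP satisfying Assumption \ref{ass}, it returns a lower confidence bound for $Q^*$.

There are several limitations. RQVI stores all its samples, and its linear programs are too large for practical use. The learner of Theorem \ref{thm:policy} comes from the minimax theorem, and its guarantee holds in expectation. Our explicit policy needs a factor $K^2$ more samples. We do not know whether an efficient method can learn a policy at the rate $GK/\epsilon^2$ when $K$ is large.

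The lower bound is a worst-case statement for equal sampling of all pairs. Individual MDPs can be easier, and adaptive sampling may help. It would also be useful to have a version for average cost, where returns should be counted relative to the stationary law.

\appendix
\section{Proof of Proposition \ref{prop:path}}

We treat one strategy first and then take a union bound. Put $\lambda=\eta n'/(12m)$, so that $\lambda\theta\ge8\ell$. For a legal path, let $S$ be the sum in the proposition.

\begin{lem}\label{lem:exp}
Suppose a legal path is produced by a deterministic strategy that chooses its actions, and decides when to stop, from the cards already drawn. Then $\E e^{\lambda S}\le1$.
\end{lem}

\begin{proof}
Let $y_{i,j}$ be the $j$th card of deck $i$, and put $\zeta_{i,j}=F(y_{i,j})-p_iF$. Let $N_i\le m$ be the number of cards the path draws from deck $i$. At the $l$th draw from that deck,
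\[
(\widehat p_t-p_i)F=\frac1{n'-l+1}\sum_{j=l}^{n'}\zeta_{i,j}.
\]
Summing over the path gives
\[
\sum_{t<T}(\widehat p_t-p_{I_t})F=\sum_{i}\sum_{j=1}^{n'}w_{i,j}\,\zeta_{i,j},\qquad
w_{i,j}=\sum_{l=1}^{\min\{j,N_i\}}\frac1{n'-l+1}\le\frac{2N_i}{n'}.
\]

Reveal the cards one at a time: first those on the path, in the order drawn, and then the rest in a fixed order. The weight of a drawn card depends only on its position $j$. The weight of an undrawn card is known once the path has ended. So every weight is known before its card is revealed. This is the reason for averaging over the remaining cards in \eqref{eq:L}.

Given the cards revealed so far, the next card has the law $p_i$ of its deck. Also $|\lambda w_{i,j}\zeta_{i,j}|\le\eta/3\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives
\[
\E\exp\Big(\sum_{i,j}\big[\lambda w_{i,j}\zeta_{i,j}-\lambda^2w_{i,j}^2v_i(F)\big]\Big)\le1 .
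\]
Finally,
\[
\lambda\sum_{i,j}w_{i,j}^2v_i(F)\le\frac{4\lambda m}{n'}\sum_iN_iv_i(F)=\frac\eta3\sum_{t<T}v_{I_t}(F).
\]
So the exponent is at least $\lambda S$.
\end{proof}

A \emph{script} consists of an initial pair, a length $T\le md$, and a list of $k$ entries (time, pair). It defines a strategy: use the listed pairs at the listed times, follow $b$ at all other times, and stop at time $T$. The strategy stops earlier if an instruction cannot be carried out legally.

Every legal path with $k$ departures is produced by a script with $k$ entries. There are at most $(md^2)^{k+1}$ such scripts. By Lemma \ref{lem:exp} and Markov's inequality, each has $S>\theta(1+k)$ with probability at most $e^{-8\ell(k+1)}$. The probability that some legal path violates the bound is therefore at most
\[
\sum_{k\ge0}\big(md^2e^{-8\ell}\big)^{k+1}\le2nd^2e^{-8\ell}.
\]
This proves the proposition. \qed

\begin{thebibliography}{99}\small

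\bibitem{AP} A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. \emph{ICML}, 2021.

\bibitem{APPB} P. Amortila, D. Precup, P. Panangaden and M. G. Bellemare. A distributional analysis of sampling-based reinforcement learning algorithms. arXiv:2003.12239, 2020.

\bibitem{AMK} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{BSS} D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research} 58, 2010.

\bibitem{CTPL} L. Chen, A. Tirinzoni, M. Pirotta and A. Lazaric. Reaching goals is hard: settling the sample complexity of the stochastic shortest path. \emph{ALT}, 2023.

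\bibitem{DFM} V. V. Desai, V. F. Farias and C. C. Moallemi. Pathwise optimization for optimal stopping problems. \emph{Management Science} 58, 2012.

\bibitem{FMWE} R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. \emph{AISTATS}, 2010.

\bibitem{HG} W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. \emph{IJCAI}, 1995.

\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

\bibitem{KBJ} D. Kalathil, V. S. Borkar and R. Jain. Empirical Q-value iteration. arXiv:1412.0180, 2014.

\bibitem{KS} M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. \emph{NIPS}, 1998.

\bibitem{KXWJ} K. Khamaru, E. Xia, M. J. Wainwright and M. I. Jordan. Instance-optimality in optimal value estimation: adaptivity via variance-reduced Q-learning. arXiv:2106.14352, 2021.

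\bibitem{Korf} R. E. Korf. Linear-space best-first search. \emph{Artificial Intelligence} 62, 1993.

\bibitem{LWCC} G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

\bibitem{LWY} Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. \emph{FOCS}, 2021.

\bibitem{MLBP} T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popovi\'c. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.

\bibitem{MSST} S. Mannor, D. Simester, P. Sun and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. \emph{Management Science} 53, 2007.

\bibitem{MF} Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem{PW96} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures and Algorithms} 9, 1996.

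\bibitem{PW98} J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. \emph{Journal of Algorithms} 27, 1998.

\bibitem{Rog} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Mathematical Finance} 12, 2002.

\bibitem{RV} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR} 17, 2016.

\bibitem{WBG} S. Wang, J. Blanchet and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, 2023.

\bibitem{XR} A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. \emph{IEEE Transactions on Information Theory} 68, 2022.

\bibitem{ZKB} A. Zanette, M. J. Kochenderfer and E. Brunskill. Almost horizon-free structure-aware best policy identification with a generative model. \emph{NeurIPS}, 2019.

\bibitem{ZC} M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

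\end{thebibliography}
\end{document}
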